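# The Price of Fixed-Length Segments in Preference Planning under Gaussian Process Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference-based RL usually learns rewards by comparing trajectory segments of one fixed length $L$. The $\sqrt N$-type regret bound of UBP2 (Nabail et al., 2026) assumes that these comparisons yield a calibrated reward model. We determine what can be achieved without that assumption. We consider Gaussian process noise, convex action sets, discount $\gamma$, and dynamics that are $\Lambda$-Lipschitz in the state, with $\Lambda>1$. The state dimension, kernel ranks, RKHS norms, episode length and inverse noise level are suitable polynomials in $L$ and $\log N$. With $N$ episodes and $N$ labels, the minimax regret is, up to such polynomial factors,
$$\sqrt N\ \text{ if }\gamma\Lambda\le1,\qquad \min\big\{(\gamma\Lambda)^L\sqrt N,\ N^{1-\alpha/2}\big\}\ \text{ if }\gamma\Lambda>1,\qquad \alpha=\frac{\log(1/\gamma)}{\log\Lambda}.$$
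For known dynamics, our bounds match for every label budget $M$, up to a further polynomial in $\log M$. The lower bounds use only two candidate rewards, which are identifiable from the comparisons. The upper bound is attained by an optimistic planner that we do not claim to be computationally efficient.

## 1 Introduction

In preference-based reinforcement learning (PbRL), an oracle compares short segments of behavior, and the agent fits a reward to the answers [1]. UBP2 [2] combines this feedback with optimistic model-based planning. Under Gaussian process noise and RKHS regularity, its regret over $N$ episodes is bounded by a term of order $\Gamma^{3/2}\sqrt N$ plus a value-estimation error, where $\Gamma$ is the maximum information gain. The theorem takes a calibrated Gaussian process reward model as given. Its authors list the treatment of preference-learning error as a limitation and suggest that a linear reward model could remove it.

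In this paper, we determine how far that is possible. The difficulty is that a sum over $L$ consecutive steps erases any zero-mean pattern of period $L$, while a discounted sum does not. Gaussian noise perturbs such patterns and makes the reward identifiable. The question is how quickly it does so.

The answer depends on how much the dynamics can expand. If they amplify a decision for $K$ steps, later noise has an effect on that decision that is smaller by a factor $\Lambda^K$. The delay reduces the value of the decision only by $\gamma^K$. We construct bounded dynamics that realize this tradeoff, and we prove that no system is substantially worse. Our main contributions, all for Gaussian noise and Lipschitz dynamics, are:

- We prove a lower bound in terms of the label budget, for inverse-polynomially small noise. When $\gamma\Lambda>1$, it grows exponentially with $L$ until it changes the regret exponent.
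- For the same noise levels, we prove a lower bound that no label budget removes. It is $N^{1/(1+\alpha)}$, up to logarithms, for segments of logarithmic length.
- For convex action sets, we bound the return error of a learned reward through its error on segment comparisons. This gives a planner that matches both lower bounds up to polynomial factors, with an additional $\sqrt N$ term if the dynamics are unknown.

## 2 Related Work

### 2.1 Preference-based Reinforcement Learning

Knox et al. [3] give examples in which comparisons of segment sums fail to identify an optimal policy. Skalse et al. [4] characterize the reward ambiguity of several kinds of feedback. In our setting the reward is identifiable up to a constant, and we study the rate.

Pavlovic et al. [5] prove sublinear regret for kernel MDPs from comparisons of whole episodes. Du et al. [6] and Liu et al. [7] study binary feedback on segments that partition an episode, and prove lower bounds exponential in the segment length. In these three works the objective is a sum of the quantities being evaluated, and the exponential factors come from saturation of the logistic link. In contrast, our exponential factors are governed by the dynamics, and one of them persists when segment sums are observed exactly. Our upper bound has no saturation factor.

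### 2.2 Process Noise in Model-based RL

For a known reward, Kakade et al. [8] and Sukhija et al. [9] use Gaussian smoothing to obtain $\sqrt N$-type regret with no dependence on a Lipschitz constant. UBP2 builds on [9] and uses a discounted stability condition only in its extension to sub-Gaussian noise. We show that with segment feedback, the threshold $\gamma\Lambda=1$ matters even under Gaussian noise. The exponent $\alpha$ is familiar as the Hölder exponent of discounted value functions of unstable systems [10].

Several of our tools come from elsewhere. The hard dynamics adapt analog error-correcting codes based on expanding maps [11, 12]. The upper bound uses Gaussian gradient estimates [13], the Maurey–Pisier rotation argument [14], an explore-or-exploit switch in the spirit of $E^3$ [15], and a Hellinger change of measure as in [16].

## 3 Preliminaries

States lie in $\mathbb R^{d_s}$ and actions in $\mathcal A$. Writing $x_t=(s_t,a_t)$, the system is
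$$s_{t+1}=f(x_t)+\xi_t,\qquad \xi_t\sim\mathcal N(0,\sigma^2I)\ \text{i.i.d.}$$
The noise level $\sigma\in(0,1]$ and the law of $s_0$ are known. Policies may be randomized and history-dependent. For bounded $g$, let $\eta_g(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^tg(x_t)$.

In episode $n$, the agent runs a policy $\pi_n$ for $T$ steps and observes the transitions but no rewards. Its regret under the true reward $r^*$ is
$$R_N=\sum_{n=1}^N\Big(\sup_\pi\eta_{r^*}(\pi)-\eta_{r^*}(\pi_n)\Big).$$
We take $N\ge2$ and require episodes long enough that truncation is negligible:
$$T\ge2L,\qquad \gamma^{T-L}\le\frac{(1-\gamma)^2}{16N}.\tag{1}$$
The least such $T$ is $\Theta(L+\log N)$.

### 3.1 Preference-Based Reward Learning

After any episode, the agent may submit pairs of length-$L$ segments from its replay buffer, up to a total of $M\ge1$ queries. Segments may overlap and queries may be repeated. Each query returns an independent Bradley–Terry label:
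$$P(\tau\succ\tau')=\operatorname{sig}\Big(\sum_{x\in\tau}r^*(x)-\sum_{x\in\tau'}r^*(x)\Big),\qquad \operatorname{sig}(u)=\frac1{1+e^{-u}}.$$

The agent is given continuous kernels $k_r,k_d$ with diagonal at most $1$, and a norm bound $B$. Let $\Gamma\ge1$ bound $\frac12\log\det(I+\mathbf K)$ for every Gram matrix $\mathbf K$ of $k_r$ on at most $4M$ points, or of $k_d$ on at most $NT$ points, with repetitions allowed. For kernels of rank $d$, one can take $\Gamma=O(d\log(M+NT))$.

### 3.2 What Segments Reveal About the True Reward

Comparing a segment with its own shift by one step gives the logit $r^*(x_{t+L})-r^*(x_t)$. Under any fixed action sequence, $(s_1,s_{1+L})$ has full support. Hence two continuous rewards with the same comparison probabilities differ by a constant. In particular, regret under a preference-equivalent proxy reward, as used in [2], equals regret under $r^*$.

## 4 Switching Preference Planning

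We now describe the planner used in the upper bound. Its parameters $m,J,\beta,K,\vartheta,\lambda$ are given in Appendix A.1. All estimates are held fixed during an episode.

### 4.1 Preference Selection

Let $\phi$ be the feature map of $k_r$, and put $\psi(x,x')=\phi(x')-\phi(x)$. The agent keeps a list $\mathcal C$ of pairs and the operator $V=I+J\sum_{\mathcal C}\psi\psi^\top$. A pair is *novel* if $J\|\psi\|_{V^{-1}}^2>1$.

If an episode contains a novel pair $(x_t,x_{t+L})$, the agent adds one such pair to $\mathcal C$. It then compares the segments starting at $t+1$ and at $t$ a total of $J$ times.

The estimate $\hat r$ is any $[0,1]$-valued function of RKHS norm at most $B$ whose predicted probabilities on $\mathcal C$ are within $\sqrt{\log(2mN)/(2J)}$ of the observed frequencies. If there is none, $\hat r=0$.

### 4.2 Optimistic Planning with a Switching Rule

Let $\mu$ and $\varsigma$ be the kernel ridge mean and standard deviation for the dynamics, with regularizer $1$. Put $b=\beta\varsigma/\sigma$. If $f$ is known, take $\mu=f$ and $b=0$. Write $\hat{\mathbb E}$ for expectation under dynamics $\mu$ with the true noise law. Define the novelty of a trajectory from time $j$ by
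$$Y_j=\min\Big\{1,\ \mathbf 1\{(x_t,x_{t+L})\text{ is novel for some }j\le t<T-L\}+\sum_{t=j}^{T-1}b(x_t)^2\Big\}.$$
For $j<K$, let
$$\mathcal Q_j=\Big\{s:\ \sup_\pi\hat{\mathbb E}_\pi[Y_j\mid s_j=s]\le\vartheta\Big\}.$$
For each $s\notin\mathcal Q_j$, fix a continuation with $\hat{\mathbb E}[Y_j\mid s_j=s]>\vartheta$. Let $j^*$ be the first $j<K$ with $s_j\notin\mathcal Q_j$, or $\infty$ if there is none. A *switching policy* follows the fixed continuation from time $j^*$ onward. The agent executes a switching policy that maximizes, to within $1/N$,
$$\hat{\mathbb E}_\pi\Big[\sum_{t<T}\gamma^t\hat r(x_t)+\lambda Y_0\Big].\tag{2}$$

## 5 Theoretical Results

Fix $\gamma\in(0,1)$ and $\Lambda>1$. Constants $c,C$ depend only on these two numbers.

**Assumption 5.1 (Lipschitz dynamics, convex actions).** The set $\mathcal A$ is compact and convex with diameter at most $2$, and
$$\|f(s,a)-f(s',a')\|\le\Lambda\|s-s'\|+\|a-a'\|.$$

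The two normalizations concerning actions can be arranged by rescaling states and actions.

**Assumption 5.2 (RKHS regularity).** The reward $r^*$ takes values in $[0,1]$ and $\|r^*\|_{k_r}\le B$. Each coordinate of $f$ has $k_d$-norm at most $B$.

With $\alpha=\log(1/\gamma)/\log\Lambda$, define
$$\omega(u)=\max_{0\le t<L}\gamma^t\min\{1,\Lambda^tu\},\qquad \Psi=\min\{\Lambda^L,\ N^{1/(1+\alpha)}\}.$$
If $\gamma\Lambda\le1$, then $\omega(u)=\min\{1,u\}$. Otherwise the terms increase until $\Lambda^tu$ reaches $1$ and decrease afterward, so
$$\omega(u)\asymp\min\{1,\ u^\alpha,\ (\gamma\Lambda)^Lu\}.\tag{3}$$

**Theorem 5.3 (Lower bounds).** Let $L\ge3$, let (1) hold, and let $\sigma\le cT^{-3}$. For each statement below there are dynamics $f$ and rewards $r_+,r_-$ satisfying Assumptions 5.1 and 5.2, with
$$\mathcal A=[-1,1],\quad d_s\le2L,\quad B\le CT^2,\quad \operatorname{rank}k_r\le2,\quad \operatorname{rank}k_d\le2L,$$
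such that the statement holds for every agent, even one that knows $f$ and both candidates.

(a) $\displaystyle\max_{r^*\in\{r_+,r_-\}}\mathbb ER_N\ge cT^{-3/2}\,N\,\omega\Big(\frac1{\sigma\sqrt M}\Big)$.

(b) $\displaystyle\max_{r^*\in\{r_+,r_-\}}\mathbb ER_N\ge cT^{-3/2}\,\Psi$, even if the exact reward sum of every length-$L$ segment is revealed after each episode.

The proof is in Appendix A.2. For the converse, we start from the following lemma. It says that a function that is nearly $L$-periodic under every policy is nearly determined by the initial state and the time. No smoothness of the function is required.

**Lemma 5.4 (Nearly periodic functions are nearly deterministic).** Let Assumption 5.1 hold, and fix the initial state. Let $h$ be measurable with values in $[0,1]$. Suppose that, for some $t\ge0$ and $p\in(0,1]$, every policy satisfies $\mathbb E_\pi|h(x_{t+L})-h(x_t)|\le p$. Then there is $v\in[0,1]$ such that every policy satisfies
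$$\mathbb E_\pi|h(x_{t+L})-v|\le\frac{4(t+1)\Lambda^t}{\sigma}\,p\Big(1+\sqrt{2\log(1/p)}\Big).$$

Appendix A.3 proves this lemma and localizes it to the states that a given policy visits. This leads to the next theorem, proved in Appendix A.4. Here $\tilde O$ hides a polynomial in $d_s,T,B,\Gamma$ and $\log(1/\sigma)$.

**Theorem 5.5 (Upper bound).** Let (1) and Assumptions 5.1 and 5.2 hold. The planner of Section 4 uses at most $M$ labels and satisfies
$$\mathbb ER_N\le\tilde O\Big(N\,\omega\Big(\frac1{\sigma\sqrt M}\Big)+\sigma^{-3}\big(\Psi+\sqrt N\big)\Big).$$
If $f$ is known, the second term can be replaced by $\sigma^{-1}\Psi$.

**Corollary 5.6 (Minimax regret).** Let $L\ge3$, let $T$ be the least integer satisfying (1), and let $\sigma=cT^{-3}$. Consider all problems satisfying Assumptions 5.1 and 5.2 with $B\le CT^2$ and with $d_s$ and both kernel ranks at most $2L$. Up to factors polynomial in $L$, $\log N$ and $\log M$:

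(i) With known dynamics, the minimax regret is $N\omega(M^{-1/2})+\Psi$.

(ii) With $M=N$ and known or unknown dynamics, it is $\sqrt N$ if $\gamma\Lambda\le1$, and $\min\{(\gamma\Lambda)^L\sqrt N,\ N^{1-\alpha/2}\}$ if $\gamma\Lambda>1$.

*Proof.* The function $\omega$ is nondecreasing, and $\omega(au)\le a\,\omega(u)$ for $a\ge1$. So the two theorems give (i). For (ii), use (3) and check that $\Psi$ is dominated. If $\alpha\ge1$, then $\Psi\le\sqrt N$. If $\alpha<1$, then $\Psi\le N^{1/(1+\alpha)}\le N^{1-\alpha/2}$, and also
$$\Psi\le(\Lambda^L)^{(1-\alpha)/2}\big(N^{1/(1+\alpha)}\big)^{(1+\alpha)/2}=\sqrt{(\gamma\Lambda)^LN}.\qquad\square$$

To compare with [2], take $\gamma\Lambda>1$ and $L=3+\lceil\log_\Lambda N\rceil$. The dimension, ranks, norms, episode length and $1/\sigma$ are then polylogarithmic in $N$. Yet the regret exponent is $1-\alpha/2$ with $N$ labels, and at least $1/(1+\alpha)>1/2$ with any number of labels. This does not contradict the conditional theorem of [2]. It shows that its $\sqrt N$ conclusion cannot be obtained from segment labels with polynomial constants, even for a reward that is linear in two known features.

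## 6 Conclusion

For Lipschitz dynamics with Gaussian noise and convex actions, the worst-case cost of using one segment length has a threshold at $\gamma\Lambda=1$. At or below it, $N$ labels suffice for $\sqrt N$ regret with polynomial constants. Above it, the constant grows as $(\gamma\Lambda)^L$ until the regret reaches $N^{1-\alpha/2}$.

## 7 Limitations

Our bounds match only up to polynomial factors, so they are not sharp for kernels with polynomial information gain, such as Matérn kernels. The hard instances use specially constructed features and depend on $N$ and $M$. They require $\sigma\le cT^{-3}$, so at a fixed noise level they apply only while $L+\log N=O(\sigma^{-1/3})$. The planner uses overlapping and repeated queries, and solving (2) may be intractable. We make no claim about the empirical performance of UBP2.

## A Proofs

### A.1 Definitions and Clarifications

**Planner parameters.** Let $W$ be the least positive integer with $W\ge240L\big(1+\sqrt{2\log(W\Lambda^L/\sigma)}\big)$. Set
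$$m=\lceil3\Gamma\rceil,\qquad J=\lfloor M/m\rfloor,\qquad \beta=\sqrt{d_s}\Big(B+\sigma\sqrt{2\Gamma+2\log(d_sN)}\Big),$$
$$S=1+\big\lceil2\Lambda(\sqrt{2d_s}+\sqrt{2\log N})\big\rceil,\qquad p_t=\frac{\sigma}{W\Lambda^t},$$
$$K=\min\Big\{L,\Big\lceil\frac{\log N}{\log(\Lambda/\gamma)}\Big\rceil\Big\},\qquad \vartheta=\frac{p_K}6,\qquad \lambda=\frac{51S/\vartheta+3\sqrt N}{1-\gamma}.$$
If $f$ is known, omit $3\sqrt N$ from $\lambda$. Policies and sets are taken to be universally measurable, as is standard for near-optimal selections in Borel models.

**Standard facts.** Let $Z$ be standard Gaussian in $\mathbb R^d$.

- (F1) $P\big(\|Z\|>\sqrt d+\sqrt{2\log(1/p)}\big)\le p$.
- (F2) For Lipschitz $F$, $\mathbb E|F(Z)-\mathbb EF(Z)|\le2\,\mathbb E\|\nabla F(Z)\|$ [14].
- (F3) Under Assumption 5.2, with probability at least $1-1/N$, we have $\|f(x)-\mu(x)\|\le\beta\varsigma(x)$ for all $x$ in all episodes. This is the kernel ridge confidence bound of [17, Chapter 3], applied to each coordinate.

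### A.2 Analysis of the Hard Instances

Notation in this subsection is local. Fix an integer $0\le K\le L-3$, to be chosen at the end.

**Dynamics.** Put
$$\Lambda_0=\Lambda^{1-1/L},\qquad \zeta=\min\Big\{\frac1L,\frac{\Lambda-\Lambda_0}2\Big\}\ge\frac cL,\qquad A=\frac{16}\zeta,$$
$$Q_t=2^{\lfloor\min(t,K)\log_2\Lambda_0\rfloor},\qquad q_t=Q_t/Q_{t-1}.$$
Each $q_t$ is an integer in $[1,2\Lambda]$, and $Q_K\ge\Lambda^{K-1}/2$. For $1\le t\le K$, define $\Phi_t:\mathbb C\to\mathbb C$ by
$$\Phi_t(\varrho e^{\mathrm i\varphi})=(\Lambda_0/q_t)\,\varrho e^{\mathrm iq_t\varphi}.$$
This map is $\Lambda_0$-Lipschitz. Indeed, $|\varrho e^{\mathrm iq\varphi}-\varrho'|^2=(\varrho-\varrho')^2+4\varrho\varrho'\sin^2(q\varphi/2)$, and $|\sin qu|\le q|\sin u|$ for positive integers $q$. For $t>K$, let $\Phi_t$ be the identity.

The state is $s=(\ell,y)$, with a clock $\ell\in\mathbb R$ and registers $y=(y_1,\dots,y_K,z)\in\mathbb C^{K+1}$. It starts at $0$. Define maps $F_t(y,a)$ for $t\in\mathbb Z$:

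- $F_0(y,a)=(0,\dots,0,e^{\mathrm ia})$.
- For $1\le t\le K$, $F_t$ replaces $(y_t,z)$ by $(\zeta z,\Phi_t(z))$ and keeps the other registers.
- Otherwise $F_t(y,a)=y$.

Each $F_t$ is $(\Lambda_0+\zeta)$-Lipschitz in $y$. Let $\Pi$ be the projection onto the ball of radius $4$, and let $\chi(u)=\operatorname{clip}_{[0,1]}(3/2-2|u|)$. The integer translates of $\chi$ sum to one, and $\chi=1$ on $[-1/4,1/4]$. Set
$$f(\ell,y,a)=\Big(\operatorname{clip}_{[0,AT]}(\ell+A),\ \sum_{t\in\mathbb Z}\chi(\ell/A-t)\,\Pi F_t(y,a)\Big).$$
The second component is Lipschitz in $\ell$ with constant $(2/A)\cdot8=\zeta$. Hence $f$ is Lipschitz in $s$ with constant $\Lambda_0+2\zeta\le\Lambda$, and it is $1$-Lipschitz in $a$. We take $B=AT+4$ and $k_d(x,x')=\langle f(x),f(x')\rangle/B^2$.

**Decoder.** Write $y_{K+1}=z$ and $\hat y_j=y_j/\max\{|y_j|,\zeta/2\}$. Define the continuous function
$$U(s)=\arcsin\operatorname{Im}\hat y_1+\sum_{j=1}^K\frac1{Q_j}\arcsin\operatorname{Im}\Big(\hat y_{j+1}\,\overline{\hat y_j}^{\,q_j}\Big).$$

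Let $D=\sqrt{2L}+\sqrt{2\log(T\gamma^{-T})}\le C\sqrt T$ and $\delta=\sigma D$. The hypothesis on $\sigma$ gives $\delta\le\zeta/(100\Lambda T)$. Call an episode *regular* if $\|\xi_t\|\le\delta$ for all $t<T$. By (F1), an episode is irregular with probability at most $\gamma^T\le1/(16N)$. Put $h=2T\delta/Q_K\le1/50$.

**Lemma A.1 (The first action is protected from later noise).** In a regular episode, for $K+1\le t,t'<T$,
$$|U(s_t)-a_0|\le1/50,\qquad |U(s_t)-U(s_{t'})|\le h.$$
Moreover, $P\big(\text{regular and }|U(s_{K+1})|<2h\mid a_0\big)\le6h/\sigma$.

*Proof.* Consider the ideal process that applies $F_t$ at step $t$, without projection, and adds the same noise. Let $z_t$ be its last register at time $t$.

Without noise, $|z_t|=\Lambda_0^{\min(t-1,K)}/Q_{t-1}\in[1,2)$ for $t\ge1$. Every product of consecutive radial gains is therefore at most $2$. In a regular episode, $|z_t|$ is thus within $2T\delta$ of its noiseless value and lies in $[0.9,2.1]$. The other registers have modulus at most $3\zeta$. The same bounds hold just before noise is added, so $\Pi$ is inactive. The clock stays within $T\delta\le A/4$ of $At$. Hence the true and ideal processes agree in a regular episode.

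Define the angular errors $e_1=\operatorname{Arg}(z_1e^{-\mathrm ia_0})$ and $e_{t+1}=\operatorname{Arg}(z_{t+1}/\Phi_t(z_t))$, and put
$$U_t=a_0+\sum_{j=1}^te_j/Q_{j-1}.$$
By induction, $z_t$ has argument $Q_{t-1}U_t$. In a regular episode, $|e_j|\le2\delta$.

Fix $t\ge K+1$. For $j\le K$, register $y_j$ holds $\zeta z_j$ plus noise of modulus at most $T\delta$. So for every $j\le K+1$, we have $|y_j|\ge\zeta/2$, and $y_j$ has argument $Q_{j-1}U_j+e'_j$ with $|e'_j|\le1/(50\Lambda)$. For the last register, $e'_{K+1}=\sum_{i=K+2}^te_i$.

The angles appearing in the decoder are $a_0+e_1+e'_1$ and $e_{j+1}+e'_{j+1}-q_je'_j$. All have absolute value below $1.1$, so the arcsines recover them. Since $q_j/Q_j=1/Q_{j-1}$, the errors $e'_j$ telescope:
$$U(s_t)=U_{K+1}+e'_{K+1}/Q_K=U_t.$$
This proves the first two claims.

For the last claim, work in the ideal process and condition on $a_0$ and $|z_1|=\varrho\in[0.9,2.1]$. By rotation invariance of the noise, $(e_2,\dots,e_{K+1})$ is independent of $e_1$. The density of $e_1$ is proportional to $\exp(\varrho(\cos u-1)/\sigma^2)$. This function is at most $1$, and it is at least $e^{-1/2}$ on $|u|\le\sigma/\sqrt\varrho$. So the density is at most $\sqrt\varrho/\sigma\le1.5/\sigma$. The event in question confines $e_1$ to an interval of length $4h$. $\square$

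**Rewards.** Let $w_t=1$ if $t\equiv K+1\pmod L$, let $w_t=-1$ if $t\equiv K+2\pmod L$, and let $w_t=0$ otherwise. For $\kappa\in(0,1/2]$ and $\theta\in(0,1/4]$, define
$$g(s)=\operatorname{clip}_{[-1,1]}\big(U(s)/\kappa\big)\sum_{t\in\mathbb Z}w_t\,\chi(\ell/A-t),\qquad r_0(a)=\tfrac14+\tfrac12|a|,\qquad r_\pm=r_0\pm\theta g.$$
Both rewards take values in $[0,1]$. They have norm at most $2$ for the kernel with feature map $(r_0,g)/\sqrt2$.

Since $K+2\le L-1$, every length-$L$ segment contains exactly one time $t$ with $w_t=1$ and one time $t'$ with $w_{t'}=-1$, and both are at least $K+1$. In a regular episode, the sum of $g$ over the segment is
$$\operatorname{clip}\big(U(s_t)/\kappa\big)-\operatorname{clip}\big(U(s_{t'})/\kappa\big).\tag{4}$$

Let $G=\gamma^{K+1}(1-\gamma)$, and let $\pi_\pm$ always play $\pm1$. In a regular episode under $\pi_\pm$, we have $g(s_t)=\pm w_t$. The sum $\sum_{t<T}\gamma^tw_t$ is alternating with decreasing terms, so it is at least $G$. Accounting for irregular episodes and for times $t\ge T$, (1) gives
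$$\pm\eta_g(\pi_\pm)\ge G-\frac{3\gamma^T}{1-\gamma}\ge\frac G2.$$
Both policies maximize $\eta_{r_0}$. Let $\Delta_\pm(\pi)$ be the one-episode regret of $\pi$ under $r_\pm$. Comparing with $\pi_\pm$ and adding, the terms $\eta_g(\pi)$ cancel, and
$$\Delta_+(\pi)+\Delta_-(\pi)\ge\theta G+\tfrac12P_\pi(|a_0|<1/2).\tag{5}$$

**Proof of Theorem 5.3(a).** Take $\kappa=1/2$ and $\theta=\min\{1/4,\ 1/(8h\sqrt M)\}$. Condition on the process noise of all $N$ episodes, and suppose that all are regular.

By (4) and Lemma A.1, each segment sum of $g$ has absolute value at most $2h$. The logits of any query under $r_+$ and $r_-$ therefore differ by at most $8\theta h$. Bernoulli laws whose logits differ by $u$ have KL divergence at most $u^2/8$. By the chain rule, the two laws of the interaction have divergence at most $8M\theta^2h^2\le1/8$. Their total variation distance is thus at most $1/4$.

Irregular episodes add at most $1/16$, so the unconditional laws overlap by at least $1/2$. Integrating (5) over the overlap gives
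$$\mathbb E_+R_N+\mathbb E_-R_N\ge\frac{N\theta G}2\ge cT^{-3/2}N\gamma^K\min\Big\{1,\frac{\Lambda^K}{\sigma\sqrt M}\Big\}.$$
Choose the best $K\le L-3$. Relative to the maximum defining $\omega$, this loses a factor of at most $\Lambda^2$. $\square$

**Proof of Theorem 5.3(b).** Take $\kappa=h$ and $\theta=1/4$. Call an episode *silent* if it is regular and $|U(s_{K+1})|\ge2h$. In a silent episode, the two terms of (4) are equal, so all segment sums agree under $r_+$ and $r_-$. By Lemma A.1, every regular episode with $|a_0|\ge1/2$ is silent.

Couple the two interactions by using the same randomness, and let $n^*$ be the first episode that is not silent. Policies and trajectories agree through episode $n^*$. Let $X$ be the expected number of episodes $n\le\min\{n^*,N\}$ with $|a_0|<1/2$. With $p=6h/\sigma=12TD/Q_K$, Lemma A.1 gives
$$P(n^*\le N)\le\tfrac1{16}+pX.$$
If $X\ge1/(4p)$, then (5) gives $\mathbb E_+R_N+\mathbb E_-R_N\ge1/(8p)$. Otherwise $P(n^*>N)\ge1/2$, and (5) gives the lower bound $NG/8$. In both cases the sum is at least $cT^{-3/2}\min\{\Lambda^K,\gamma^KN\}$.

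Choose $K=\min\{L-3,\lfloor\log N/\log(\Lambda/\gamma)\rfloor\}$. Then $\gamma^KN\ge\Lambda^K\ge\Lambda^{-3}\Psi$. $\square$

### A.3 Analysis of Nearly Periodic Rewards

Fix a reference action $a^\circ\in\mathcal A$.

**Proof of Lemma 5.4.** Put $\bar p=p(1+\sqrt{2\log(1/p)})$. For $0\le j\le t$, let $u_j(z)$ be the expectation of $h(x_{t+L})$ when $s_{j+1}=z+\xi_j$ and all actions after time $j$ equal $a^\circ$. Each $u_j$ is a Gaussian convolution of a bounded function, so it is smooth with bounded gradient. Also
$$u_{j-1}(z)=\mathbb E\,u_j(f(z+\xi,a^\circ)).\tag{6}$$
We claim that every policy satisfies
$$\mathbb E_\pi\|\nabla u_j(f(x_j))\|\le\Lambda^{t-j}\bar p/\sigma.\tag{7}$$
The left side does not depend on actions after time $j$, so we may take them to be $a^\circ$.

For $j=t$, put $\Delta=h(x_{t+L})-h(x_t)$. Differentiating the Gaussian density and using $\mathbb E[\xi_t\mid x_t]=0$ gives
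$$\nabla u_t(f(x_t))=\sigma^{-2}\,\mathbb E[\xi_t\Delta\mid x_t].$$
Project $\xi_t/\sigma$ onto a unit vector parallel to this gradient. The vector depends only on $x_t$, so the projection is a standard normal variable $Z$. Since $|\Delta|\le1$, with $u=\sqrt{2\log(1/p)}$ we have
$$\sigma\,\mathbb E\|\nabla u_t(f(x_t))\|\le\mathbb E|Z\Delta|\le up+\mathbb E\big[|Z|\mathbf 1\{|Z|>u\}\big]\le\bar p.$$
Applying the reverse Fatou lemma to difference quotients in (6) gives $\|\nabla u_{j-1}(z)\|\le\Lambda\,\mathbb E\|\nabla u_j(f(z+\xi,a^\circ))\|$. Now (7) follows by downward induction.

Set $v=u_0(f(s_0,a^\circ))$. We pass from $v$ to $h(x_{t+L})$ through three kinds of increment.

*Actions.* The path $u\mapsto f(s_j,a^\circ+u(a_j-a^\circ))$, $u\in[0,1]$, is $2$-Lipschitz. By convexity, each interpolated action is played by a valid policy. Integrating (7) along the path gives, for $0\le j\le t$,
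$$\mathbb E\big|u_j(f(x_j))-u_j(f(s_j,a^\circ))\big|\le2\Lambda^t\bar p/\sigma.$$

*Noise.* By (6), (F2) and (7), for $1\le j\le t$,
$$\mathbb E\big|u_j(f(s_j,a^\circ))-u_{j-1}(f(x_{j-1}))\big|\le2\sigma\Lambda\cdot\Lambda^{t-j}\bar p/\sigma\le2\Lambda^t\bar p.$$

*Final step.* Jensen's inequality gives $\mathbb E|h(x_t)-u_t(f(x_t))|\le p$, and by hypothesis $\mathbb E|h(x_{t+L})-h(x_t)|\le p$.

Adding these bounds and using $\sigma\le1$ proves the lemma. $\square$

The hypothesis of Lemma 5.4 concerns all policies, including costly ones. The next lemma charges a policy only for the uncertain states that it visits.

**Lemma A.2 (On-policy bound).** Let Assumption 5.1 hold. Let $g$ be measurable with $|g|\le1$, and let $\epsilon>0$ and $t<L$. Suppose that sets $\mathcal Q_0,\dots,\mathcal Q_t$ satisfy
$$P_\pi\big(|g(x_{t+L})-g(x_t)|>\epsilon\mid s_j=s\big)\le p_t/2$$
for all $j\le t$, all $s\in\mathcal Q_j$ and all policies started there. Then there is $v_t\in[-1,1]$ such that every policy satisfies
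$$|\mathbb E_\pi g(x_t)-v_t|\le\min\{2,\ 4SL\epsilon/p_t\}+4S\,P_\pi(s_j\notin\mathcal Q_j\text{ for some }j\le t)+4L/N.$$

*Proof.* Put $X=g(x_{t+L})$ and $w=2\epsilon/p_t$. Let $\nu_j(s)$ be the smallest median of $X$ when $s_j=s$ and $a^\circ$ is played from time $j$ onward.

*Step 1: concentration.* Fix $s\in\mathcal Q_j$. Each function $h_\pm=\operatorname{clip}_{[0,1]}(\pm(g-\nu_j(s))/w)$ satisfies the hypothesis of Lemma 5.4 from $s$, with $t-j$ in place of $t$ and with $p=\epsilon/w+p_t/2=p_t$. By the choice of $W$, the resulting bound is at most $1/60$.

Under $a^\circ$, $h_\pm(x_{t+L})$ vanishes with probability at least $1/2$. So the constant in Lemma 5.4 is at most $1/30$, and $\mathbb E_\pi h_\pm(x_{t+L})\le1/20$ for every policy. Hence
$$P_\pi\big(|X-\nu_j(s)|\le w\mid s_j=s\big)\ge0.9\quad\text{for every }\pi.\tag{8}$$

*Step 2: nearby states have nearby medians.* Let $s,s'\in\mathcal Q_j$ with $\|s-s'\|\le\sigma/\Lambda$. Under $a^\circ$, the two laws of $s_{j+1}$ are within $1/2$ in total variation, and so are the two laws of $X$. The two intervals in (8) must therefore intersect. Thus $|\nu_j(s)-\nu_j(s')|\le2w$.

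*Step 3: one transition.* Fix $j<t$, a state $s\in\mathcal Q_j$ and an action $a$. Put $z=f(s,a)$ and $q=P(z+\xi\notin\mathcal Q_{j+1})$. Let $F$ be the set of $\xi$ for which $z+\xi\notin\mathcal Q_{j+1}$ or $|\nu_{j+1}(z+\xi)-\nu_j(s)|>2Sw$. We claim that
$$P(\xi\in F)\le2Sq+2/N.\tag{9}$$
This is trivial if $q\ge1/4$, so suppose $q<1/4$.

Let $E$ be the set of $\xi'$ with $z+\xi'\in\mathcal Q_{j+1}$ and $|\nu_{j+1}(z+\xi')-\nu_j(s)|\le2w$. Applying (8) at times $j$ and $j+1$ shows that the event $\{z+\xi'\in\mathcal Q_{j+1},\ \xi'\notin E\}$ has probability at most $1/9$. Hence $P(\xi'\in E)\ge1/2$.

Take $\xi,\xi'$ independent. Consider the points $z+\xi\cos\varphi+\xi'\sin\varphi$ at $S$ equally spaced angles from zero to a right angle. Each has the law of $z+\xi$, so all lie in $\mathcal Q_{j+1}$ except with probability $Sq$. Consecutive points are at distance at most $2\|(\xi,\xi')\|/(S-1)$. By (F1), this is at most $\sigma/\Lambda$ except with probability $1/N$.

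Outside these exceptions, Step 2 shows that $\xi'\in E$ implies $\xi\notin F$. Therefore $P(\xi\in F)P(\xi'\in E)\le Sq+1/N$, which proves (9).

*Step 4: the whole trajectory.* Fix $s_t\in\mathcal Q_t$ and any action $a_t$. With positive probability, both $|X-\nu_t(s_t)|\le w$ and $|X-g(x_t)|\le\epsilon$ hold. So $|g(x_t)-\nu_t(s_t)|\le2w$ deterministically.

Apply (9) at each step until the first exit from the sets $\mathcal Q_j$. We obtain $|g(x_t)-\nu_0(s_0)|\le2SLw$, except with probability
$$2S\,P_\pi(s_j\notin\mathcal Q_j\text{ for some }j\le t)+2L/N.$$
The difference is always at most $2$, so $v_t=\mathbb E\,\nu_0(s_0)$ has the stated property. $\square$

### A.4 Analysis of Switching Preference Planning

**Lemma A.3 (Real and imagined novelty).** Suppose $\|f-\mu\|\le\sigma b$ everywhere. For any policy and any starting law at time $j$,
$$\tfrac13\hat{\mathbb E}Y_j\le\mathbb EY_j\le3\,\hat{\mathbb E}Y_j,$$
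and the two laws of $(x_j,\dots,x_{T-1})$ are within $3(\hat{\mathbb E}Y_j)^{1/2}$ in total variation.

*Proof.* Call the two laws $P$ and $\hat P$. Let $P'$ use $f$ at step $t$ if $\sum_{i=j}^tb(x_i)^2\le1$, and $\mu$ otherwise. We can couple $P$ and $P'$ so that they agree unless $Y_j=1$ under both. So $Y_j$ has the same law under $P$ and $P'$.

The chain rule gives $\mathrm{KL}(\hat P\|P')\le\frac12\hat{\mathbb E}Y_j$. By the triangle inequality in $L^2$ and the bound $\|\sqrt{P'}-\sqrt{\hat P}\|_2^2\le\mathrm{KL}(\hat P\|P')$,
$$(\mathbb EY_j)^{1/2}\le(1+2^{-1/2})(\hat{\mathbb E}Y_j)^{1/2}.$$
This proves one inequality. Exchanging $f$ and $\mu$ proves the other.

Finally, $\mathrm{TV}(P,P')\le\min\{1,3\hat{\mathbb E}Y_j\}\le(3\hat{\mathbb E}Y_j)^{1/2}$, and Pinsker's inequality gives $\mathrm{TV}(P',\hat P)\le\frac12(\hat{\mathbb E}Y_j)^{1/2}$. $\square$

**Proof of Theorem 5.5.** If $M<m$, then $\omega(1/(\sigma\sqrt M))\ge m^{-1/2}$ and the bound is trivial. So assume $M\ge m$, which gives $J\ge M/(2m)$.

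*Labels and total novelty.* Each addition to $\mathcal C$ at least doubles $\det V$. Also $\psi\psi^\top\preceq2\phi(x)\phi(x)^\top+2\phi(x')\phi(x')^\top$. A list of $m$ pairs would therefore give $m\log2\le2\Gamma$, because $4Jm\le4M$. This contradicts $m\ge3\Gamma$. Hence $|\mathcal C|<m$, and the label budget is respected.

In each episode, $\min\{1,\sum_t\varsigma(x_t)^2\}$ is at most twice the increase in the log-determinant for $k_d$. This follows from $\min\{1,u\}\le2\log(1+u)$ and $1+\operatorname{tr}H\le\det(I+H)$ for $H\succeq0$. Since $\beta\ge\sigma$, the realized novelties satisfy
$$\sum_{n=1}^NY_0^{(n)}\le\Xi:=m+4\Gamma\beta^2/\sigma^2.\tag{10}$$
If $f$ is known, we may take $\Xi=m$.

*Reward error.* By (F3) and Hoeffding's inequality, except with probability $2/N$, the dynamics model is calibrated and $r^*$ satisfies the constraints defining $\hat r$ in every episode. Failures contribute at most $2/(1-\gamma)$ to the expected regret.

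Fix an episode at whose start both properties hold, and put $g=\hat r-r^*$. The slope of $\operatorname{sig}$ on $[-1,1]$ is at least $1/6$, so $\|g\|_V^2\le4B^2+72m\log(2mN)$. By Cauchy–Schwarz, every pair that is not novel satisfies
$$|g(x')-g(x)|\le\epsilon:=\sqrt{\frac{4B^2+72m\log(2mN)}J}=\tilde O(M^{-1/2}).$$

*Return error.* From a state in $\mathcal Q_j$, Lemma A.3 shows that every policy meets a novel pair with probability at most $3\vartheta=p_K/2$. Hence Lemma A.2 applies to every $t<K$.

If $t<K$ and $t'<T$ with $t'\equiv t\pmod L$, telescoping gives
$$|\mathbb E_\pi g(x_{t'})-\mathbb E_\pi g(x_t)|\le\min\{2,T\epsilon\}+2\,\mathbb E_\pi Y_0.$$
The other residues modulo $L$ exist only if $K<L$, and their total discounted weight is at most $\gamma^K/(1-\gamma)$. Times $t'\ge T$ have weight at most $1/N$. Summing, there is a number $\bar v$, independent of $\pi$, such that
$$|\eta_g(\pi)-\bar v|\le\frac{4S\,P_\pi(j^*<\infty)+2\,\mathbb E_\pi Y_0}{1-\gamma}+\mathcal E,\tag{11}$$
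where
$$\mathcal E=\tilde O\big(\omega(\epsilon/\sigma)+\gamma^K\mathbf 1\{K<L\}+1/N\big).$$
Here we used $\gamma^t\min\{2,4SL\epsilon/p_t\}\le4SLW\,\omega(\epsilon/\sigma)$.

*Optimism.* Write $\hat Y(\pi)=\hat{\mathbb E}_\pi Y_0$ and $\hat\eta(\pi)=\hat{\mathbb E}_\pi\sum_{t<T}\gamma^t\hat r(x_t)$. Given any policy $\pi$, let $\pi^\dagger$ be the switching policy that follows $\pi$ before time $j^*$. Since $Y_0\ge Y_j$ for every $j$, Lemma A.3 gives
$$P_{\pi^\dagger}(j^*<\infty)\le3\,\mathbb E_{\pi^\dagger}Y_0/\vartheta\le9\,\hat Y(\pi^\dagger)/\vartheta.$$
The true returns of $\pi$ and $\pi^\dagger$ differ by at most $P_{\pi^\dagger}(j^*<\infty)/(1-\gamma)$. By Lemma A.3 and the inequality $3\sqrt y\le3\sqrt Ny+N^{-1/2}$,
$$|\hat\eta(\pi^\dagger)-\eta_{\hat r}(\pi^\dagger)|\le\frac{3\sqrt N\,\hat Y(\pi^\dagger)+N^{-1/2}}{1-\gamma}+\frac1N.$$
If $f$ is known, only the term $1/N$ is needed here. Combining these bounds with (11) for $\pi^\dagger$ yields
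$$|\hat\eta(\pi^\dagger)-\bar v-\eta_{r^*}(\pi)|\le\lambda\hat Y(\pi^\dagger)+\mathcal E',\tag{12}$$
where $\mathcal E'=\mathcal E+O(N^{-1/2})$ in general and $\mathcal E'=\mathcal E+1/N$ if $f$ is known.

Apply (12) to an arbitrary $\pi$ and to $\pi_n=\pi_n^\dagger$. Since $\pi_n$ maximizes (2) to within $1/N$,
$$\eta_{r^*}(\pi)-\eta_{r^*}(\pi_n)\le2\lambda\hat Y(\pi_n)+2\mathcal E'+\frac1N\le6\lambda\,\mathbb E_{\pi_n}Y_0+2\mathcal E'+\frac1N.$$

*Summation.* By (10), $\mathbb ER_N\le6\lambda\Xi+2N\mathcal E'+O(1)$. The choice of $K$ gives $\Lambda^K\le\Lambda\Psi$, and also $N\gamma^K\le\Lambda^K$ whenever $K<L$. Therefore
$$\lambda=\tilde O(\Psi/\sigma+\sqrt N),\qquad \Xi=\tilde O(\sigma^{-2}),\qquad N\mathcal E'=\tilde O\Big(N\omega\Big(\frac1{\sigma\sqrt M}\Big)+\Psi+\sqrt N\Big).$$
If $f$ is known, the $\sqrt N$ terms are absent and $\Xi=\tilde O(1)$. This proves both claims. $\square$
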